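\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Anc}{\mathrm{Anc}}

\begin{document}

\title{Sequential Estimation of Cascade Sources in Arbitrary Networks: One Bit per Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the source of a random network cascade can be found from noisy time series, with no restriction on the degrees. Let $\lambda$ be the growth rate of the cascade and $D$ the Kullback--Leibler divergence carried by one signal. We show that the source can be confined to a bounded list in every network if and only if $D>\lambda$, that is, if and only if an affected vertex emits more than one bit of evidence per doubling time. For maximum degree $\Delta$ polynomial in the network size $n$, the optimal worst-case number of infections above this threshold is $\Delta^{\lambda/D+o(1)}$, and below it we find the exponent of the optimal list size. In Erd\H{o}s--R\'enyi graphs of mean degree $d$, the time needed is $\log d/D+\log\log n/\lambda$ to first order, up to the critical degree $n^{D/\lambda}$. Beyond that degree the source is never found, even by an observer who knows the graph and watches forever.
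\end{abstract}

\begin{IEEEkeywords}
Network cascade, sequential estimation, confidence sets, phase transition, soft covering
\end{IEEEkeywords}

\section{Introduction}

An epidemic, a rumor or a computer virus is usually seen only through unreliable measurements of individuals. Waiting makes the evidence about its origin stronger, but it also lets the cascade grow. Sridhar and Poor \cite{SP20} formulated this as a sequential estimation problem and asked for the best tradeoff between accuracy and the number of affected vertices.

The known answers are encouraging. In regular trees about $\log\log n$ rounds suffice to search among $n$ candidates \cite{SP20,SP23}, and in many bounded-degree graphs even a random cascade is located after polylogarithmically many infections \cite{SRP23}. In these results the noise level affects only constants. However, a person or a computer may have very many potential contacts while infecting only a few of them. The graph then says little about where the cascade will go. Can the source still be found, and at what cost?

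In this paper we show that the answer is governed by the ratio of two rates: the information $D$ in one signal and the growth rate $\lambda$ of the cascade. The ratio $D/\lambda$ is the number of bits of evidence that one affected vertex emits while the cascade doubles. Bounded confidence sets exist in all networks exactly when $D/\lambda>1$, and a near-linear-time procedure then finds them after a number of infections with the best possible exponent (Corollary~\ref{cor:worst}). In Erd\H{o}s--R\'enyi graphs we determine the tradeoff itself (Corollary~\ref{cor:er}). For polynomial degree $d$, the best list after $m$ infections has about $n/m^{D/\lambda}$ entries until $m$ reaches $d^{\lambda/D}$, and then it collapses to constant size. If $d^{\lambda/D}>n$, the population is exhausted first and the collapse never comes.

\subsection{A model of random cascades with noisy observations}

Fix $b>0$ and set $\lambda:=\log(1+b)$. A \emph{network} is a graph $G$ on $V=\{1,\dots,n\}$ together with transmission probabilities $\beta_{xy}$ along its edges, such that $\sum_y\beta_{xy}\le b$ for all $x$. The cascade is the discrete-time susceptible--infected process. It starts from $A_0=\{v\}$, and in each step every affected $x$ transmits to every unaffected neighbor $y$ independently with probability $\beta_{xy}$. Let $A_t$ be the set affected by time $t$, and let $\tau_w$ be the time at which $w$ is affected. Note that $e^{-\lambda t}|A_t|$ is a supermartingale. The cascade of \cite{SP20} is the case $\beta_{xy}=1$.

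The observer sees $G$ and signals $y_w(t)$ for $w\in V$ and $t\ge0$. Given the cascade they are independent, with
$$
y_w(t)\sim\begin{cases}Q_0& w\notin A_t;\\ Q_1& w\in A_t,\end{cases}
$$
where $Q_0\ne Q_1$ are fixed and mutually absolutely continuous. Put $z:=\log\frac{dQ_1}{dQ_0}$, $z_w(t):=z(y_w(t))$, and
$$
D:=\E_{Q_1}[z],\qquad D_\theta:=\theta^{-1}\log\E_{Q_1}[e^{\theta z}].
$$
We assume that $D_\theta<\infty$ for some $\theta>0$, so that $D_\theta\downarrow D$ as $\theta\downarrow0$. This covers Gaussian signals and all tests with finitely many outcomes.

Throughout, $\ell:=\log n$, and ``whp'' means with probability $1-o(1)$ as $n\to\infty$. In the \emph{Erd\H{o}s--R\'enyi model}, each pair is an edge independently with probability $p=d/n$, where $\ell^2\le d\le n/2$. All edges have the same transmission probability $\beta$, with $\beta d\to b$. Probabilities in this model include the randomness of $G$.

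\subsection{Formulation as a sequential list estimation problem}

A graph of large degree may have bounded diameter, so we measure accuracy by the size of a confidence set instead of its radius. A sequential estimator is a stopping time $T$ and a list $\cL\subset V$ computed from the data up to time $T$, possibly with extra randomness. It \emph{succeeds} if $\cL$ contains the source. Writing $\Prob_v$ for the law with source $v$, we define
$$
T^*(L,\alpha):=\inf\Big\{\max_v\E_v[T]\;:\;|\cL|\le L,\ \max_v\Prob_v(v\notin\cL)\le\alpha\Big\},
$$
with $\inf\emptyset=\infty$. Our lower bounds are proved for a uniformly random source, so they also hold in the worst case. The relevant time scale will be
\begin{equation}\label{eq:tstar}
t^*:=\frac{\log d}{D}+\frac{\log\log n}{\lambda},\qquad\text{for which}\quad e^{\lambda t^*}=d^{\lambda/D}\log n .
\end{equation}

\subsection{Related work}

The papers \cite{SP20,SP23} treat deterministic cascades in regular trees and lattices, and the second term of \eqref{eq:tstar} corresponds to their result for trees. The closest work is that of Sridhar, Routtenberg and Poor \cite{SRP23}. They give upper bounds for continuous-time random cascades in graphs of fixed maximum degree, and they ask for optimal estimators. Belief propagation for the noisy problem is studied in \cite{ABDIZ14}. We know of no earlier threshold in the noise level for this observation model.

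Shah and Zaman \cite{SZ11} initiated source estimation from a noiseless snapshot, and confidence sets of bounded size appear in \cite{BDL17,KL17}. Trees hidden among Erd\H{o}s--R\'enyi edges are studied in \cite{MST19,CX24,DLM26}. In particular, \cite{DLM26} finds the root of a uniform attachment tree when the added edges have mean degree $o(\log n)$. Those models have no vertex signals.

We use several ideas from elsewhere. A comparison between the evidence per vertex and the logarithm of the degree governs the detection of a path in a tree \cite{ACHZ08}. Thresholding local statistics and examining connected components is used in \cite{AG13,ZVLT20}. Our lower bounds draw on soft covering \cite{Wyner75,Cuff16} and on fractional moment recursions for multiplicative cascades \cite{KP76}. The main new tool is Lemma~\ref{lem:key}, which combines these two along the infection tree and remains valid when the graph has many short cycles and the cascade is very large.

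\section{Asymptotic behavior of optimal estimators}

We start with some intuition. Over $s$ rounds, an unaffected vertex imitates an affected one with probability about $e^{-Ds}$. Of the $e^{\lambda s}$ vertices affected at time $s$, about $e^{(\lambda-D)s}$ therefore look like the source forever after. These impostors are few if $D>\lambda$. Otherwise they can be exposed only through the graph, which becomes useful once imitators are too rare to percolate, that is, once $de^{-Dt}<1$. But signals stop distinguishing vertices at about time $\ell/\lambda$, when everyone is affected. Our first result shows that no estimator escapes these limits.

\begin{theorem}\label{thm:lower}
Consider the Erd\H{o}s--R\'enyi model with a uniformly random source, and fix $\epsilon\in(0,1)$. In each of the following cases, every list succeeds with probability $o(1)$.
\begin{itemize}
\item[(a)] $d\ge\exp(\ell^{1/3})$, the list uses data up to a time $t\le(1-\epsilon)\min\{\log d/D,\ \ell/\lambda\}$, and $|\cL|\le ne^{-Dt}d^{-\epsilon}$.
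\item[(b)] $d\ge n^{D/\lambda+\epsilon}$, the list uses the data from all times, and $|\cL|\le n^{1-D/\lambda-\epsilon}$.
\item[(c)] $d\le\exp(\ell^{1/3})$, the list uses data up to a time $t\le(1-\epsilon)t^*$, and $|\cL|\le\sqrt n$.
\end{itemize}
\end{theorem}

We realize the cascade with independent $\Ber(\beta)$ coins $\omega_{xy}(s)$. A vertex $x\in A_{s-1}$ transmits to a neighbor $y\notin A_{s-1}$ in step $s$ if $\omega_{xy}(s)=1$. The \emph{parent} of $y$ is the smallest vertex that transmits to it in step $\tau_y$. We first record a standard growth estimate.

\begin{lemma}\label{lem:growth}
In the Erd\H{o}s--R\'enyi model, $\E|A_s|\le(1+\beta d)^s$. If $s\to\infty$ and $\limsup\lambda s/\ell<1$, then for every $\eta>0$, whp both $|A_s|$ and $|A_{s+1}\setminus A_s|$ are at least $e^{(\lambda-\eta)s}$.
\end{lemma}

\begin{proof}
Condition on $A_0,\dots,A_r$. All that is known about a pair between $A_r$ and its complement is that, if it is an edge, then at most $r$ specified coins have failed. These pairs are therefore independent edges, with probabilities in $[p(1-\beta)^r,p]$. So $|A_{r+1}\setminus A_r|$ is binomial with mean at most $\beta d|A_r|$, which gives the first claim. In particular $|A_s|\le n/\ell$ whp.

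While $r=O(\ell)$ and $|A_r|\le n/\ell$, the mean is $(b+o(1))|A_r|$ uniformly. Each step then adds a vertex with probability bounded below, so the time to reach any fixed size $m$ is tight. Fix $\eta'\in(0,b)$. By Chebyshev's inequality, the probability that some later such step multiplies the size by less than $1+b-\eta'$ is $\sum_{j\ge0}O(m^{-1}(1+b-\eta')^{-j})=O(1/m)$. Take $\eta'$ small and let $m\to\infty$.
\end{proof}

The next lemma is the heart of the paper. It says that while $e^{Dt}$ is below the degree, the whole cascade reveals essentially no more about the source than the source's own signals do. The cascade is hidden inside a \emph{reservoir} $R$ of vertices that are unaffected at time $t$.

\begin{lemma}\label{lem:key}
In the Erd\H{o}s--R\'enyi model with a uniform source, let $d\ge\exp(\ell^{1/3})$ and $t=O(\ell)$. Consider either of the following settings.
\begin{itemize}
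\item[(S1)] $R=V\setminus A_t$, and the list uses $G$ and the signals up to time $t$.
\item[(S2)] $R=A_{t+1}\setminus A_t$, the list may also use the set $A_{t+1}$, and $p|A_t|\ge d^{2/3}$ whp.
\end{itemize}
Suppose that $|R|\ge N_0$ whp, and that $e^{D''t}\le N_0\,p\,d^{-c_0}$ for constants $D''>D$ and $c_0>0$. Then a list of size at most $L$ succeeds with probability at most $4\ell Le^{D''t}/N_0+o(1)$.
\end{lemma}

\begin{proof}
The strategy is to erase the edges of the infection tree one at a time. If the posterior law of a child is spread over many more than $1/p$ vertices, then the edge from its parent is masked by chance edges and can be erased almost for free. We track the multiplicative cost of the erasures and show that it does not build up along the tree.

Set $\xi:=e^{-\ell^3}$. For finite measures, we say that $\mu\le\mu'$ \emph{up to} $\zeta$ if $(\mu-\mu')_+$ has mass at most $\zeta$. This relation is preserved by Markov kernels. Errors add when such relations are added or chained, and they scale when both sides are scaled.

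\emph{Step 1: conditioning.} Let $\cT$ be the tree on $A_t$ given by the parents. Write $\cT_u$ for the subtree consisting of $u$ and its descendants, and $\Anc(u)$ for the set of strict ancestors of $u$. Given the cascade, the signals of $u\in\cT$ up to time $t$ have density $\rho_u:=\exp\sum_{s=\tau_u}^tz_u(s)$ with respect to $Q_0^{t+1}$. Define
$$
J_u:=\max\{0,\lceil\log\rho_u\rceil\},\qquad \pi_u(j):=\Prob(J_u=j\mid\tau_u),\qquad\Lambda_u:=e^{J_u}/\pi_u(J_u)\ge1 .
$$
The \emph{skeleton} consists of $\cT$, $R$ and $(\tau_u,J_u)_{u\in\cT}$. Fix a skeleton with $N:=|R|\ge N_0$ and, in (S2), with $\bar e:=p|A_t|\ge d^{2/3}$. Let $P$ be the conditional law of the \emph{data}, meaning $G$ and the signals up to time $t$. Under $P$, the signal sequences are independent of each other and of $G$. They have law $Q_0^{t+1}$ outside $\cT$, and density at most $\Lambda_u$ at $u\in\cT$. Summing over the coins gives
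\begin{equation}\label{eq:tilt}
P(G)\ \propto\ \Prob(G)\,\mathbf 1\{\cT\subset G\}\prod_{xy\in G\setminus\cT}\psi_{xy}\prod_{r\in R}\varphi(e_r).
\end{equation}
Here $\psi_{xy}\in[(1-\beta)^{t+1},1]$ is the probability that those coins on $xy$ which the skeleton requires to fail do fail. It equals $1$ inside $R$, and $\psi_{xr}$ is the same for all $r\in R$. Further, $e_r$ is the number of neighbors of $r$ in $A_t$. We have $\varphi\equiv1$ in (S1) and $\varphi(j)=1-(1-\beta)^j$ in (S2).

Let $\sigma$ be an independent uniform permutation of $\cT\cup R$, fixing the other vertices. The set $\cT\cup R$ is $V$ in (S1) and $A_{t+1}$ in (S2). By symmetry, relabeling the source and the data by $\sigma$ does not change the unconditional success probability. It therefore suffices to bound the probability, given the skeleton, that a list computed from the relabeled data contains $\sigma(v)$, where $v$ is the root of $\cT$.

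\emph{Step 2: single rows are almost unbiased.} We claim the following for large $n$.
\begin{itemize}
\item[(R1)] For $u\in\cT$, let $P^{(u)}$ be obtained from $P$ by redrawing the non-tree pairs at $u$ as independent $\Ber(p)$ variables and the signals of $u$ from $Q_0^{t+1}$. Then $P\le2\Lambda_uP^{(u)}$ up to $\xi$.
\item[(R2)] Under $P$, the pairs inside $R$ are i.i.d.\ $\Ber(p)$, and the adjacency rows from vertices of $R$ to $V\setminus R$ are i.i.d.\ with some law $\nu$. These two families and the remaining data are independent. If $\nu_0$ is the product $\Ber(p)$ law, then $\nu\le2\nu_0$ and $\nu_0\le2\nu$, each up to $\xi$.
\end{itemize}
Consider two products $\mu,\mu'$ of at most $n$ Bernoulli laws with parameters $p(1+O(d^{-2/3}))$. Under $\mu$, their log-likelihood ratio is a sum of independent terms of size $O(d^{-2/3})$, with total mean and variance $O(d^{-1/3})$. Bernstein's inequality gives
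\begin{equation}\label{eq:bern}
\mu\le1.1\,\mu'\quad\text{up to }\exp(-\Omega(d^{1/3}))=o(\xi).
\end{equation}
In (S1), the non-tree pairs are independent with probabilities $p(1-O(\ell/d))$, so \eqref{eq:bern} gives both claims.

In (S2), the independence in (R2) is again clear from \eqref{eq:tilt}. The law $\nu$ is a product law $\nu^\circ$ of the above kind, reweighted by $\varphi(e_r)$. Under $\nu^\circ$ we have $|e_r/\bar e-1|\le0.01$ except with probability $e^{-\Omega(\bar e)}$. Since $\varphi$ is increasing and concave with $\varphi(0)=0$, the ratio $\varphi(e_r)/\varphi(\bar e)$ lies between $1$ and $e_r/\bar e\le n$. Hence, outside an event of probability at most $2ne^{-\Omega(\bar e)}$ under both laws, we have $d\nu/d\nu^\circ\in[0.9,1.1]$ and $e_r\ge0.99\bar e$. With \eqref{eq:bern}, this proves (R2).

For (R1), condition on all pairs not meeting $u$. The non-tree pairs at $u$ are then independent. The factor $\varphi$ multiplies the odds of the pair $ur$ by $\varphi(e'+1)/\varphi(e')\in[1,1+1/e']$, where $e'$ counts the other neighbors of $r$ in $A_t$. Except with probability $o(\xi)$, all these counts are at least $\bar e/2$, and then \eqref{eq:bern} applies. Redrawing the signals costs the factor $\Lambda_u$.

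\emph{Step 3: blank vertices are hidden.} For $B\subset\cT$, let $P_B$ be obtained from $P$ by \emph{blanking} $B$. That is, all pairs meeting $B$, including tree edges, are redrawn from $\Ber(p)$, and all signals of $B$ are redrawn from $Q_0$. For $u\in\cT$, let $Z_u$ consist of the relabeled data and the values of $\sigma$ outside $\cT_u\cup R$. If the data have law $\mu$, write $\Phi_u\mu$ for the law of $Z_u$ and $\Phi_u^+\mu$ for the law of $(\sigma(u),Z_u)$. With $\#$ denoting counting measure on $V$, we claim that
\begin{equation}\label{eq:hidden}
\Phi_u^+P_B\le\frac4N\,\#\otimes\Phi_uP_B\quad\text{up to }3n\xi,\qquad\text{whenever }u\in B .
\end{equation}
To see this, modify $P_B$ by drawing the row from $u$ to $V\setminus(B\cup R)$ from the corresponding marginal of $\nu$, and call the result $P_B'$. By (R2), $P_B\le2P_B'$ and $P_B'\le2P_B$, each up to $\xi$. Also, $P_B'$ is invariant under permutations of $R\cup\{u\}$, so $\Phi_u^+P_B'\le N^{-1}\#\otimes\Phi_uP_B'$. Chaining the three relations gives \eqref{eq:hidden}.

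\emph{Step 4: erasing edges.} Starting from the leaves, define
\begin{equation}\label{eq:K}
K_u:=2\Lambda_u\prod_{c}\Big(1+\ell^{-2}+\frac{4\ell^5K_c}{Np}\Big),\qquad
\xi_u:=K_u\Big(\xi+\sum_c(\xi_c+4nK_c\xi)\Big),
\end{equation}
where $c$ ranges over the children of $u$. We prove by induction that there is a probability distribution $m_u$ on sets $B$ with $u\in B\subset\cT_u$ such that, whenever $\Anc(u)\subset B_0\subset\cT\setminus\cT_u$,
\begin{equation}\label{eq:ind}
\Phi_u^+P_{B_0}\le K_u\sum_Bm_u(B)\,\Phi_u^+P_{B_0\cup B}\quad\text{up to }\xi_u .
\end{equation}
It is enough to treat $B_0=\Anc(u)$. Indeed, the labels of $\cT\setminus\cT_u$ are part of $Z_u$, so blanking more of these vertices is a Markov kernel acting on $Z_u$.

Let $c_1,\dots,c_k$ be the children of $u$. For $B\ni u$, let $P_B^i$ be $P_B$ with the pairs $uc_{i+1},\dots,uc_k$ forced to be edges. Thus $P_B^k=P_B$. Blanking $\Anc(u)$ in (R1) gives
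\begin{equation}\label{eq:start}
P_{\Anc(u)}\le2\Lambda_uP^0_{\Anc(u)\cup\{u\}}\quad\text{up to }\xi .
\end{equation}
Now let $c=c_i$, and let $B_1\supset\Anc(c)$ be a subset of $\cT$ disjoint from $\cT_{c_i},\dots,\cT_{c_k}$. We show that
\begin{equation}\label{eq:edge}
\Phi_cP_{B_1}^{i-1}\le(1+\ell^{-2})\,\Phi_cP^i_{B_1}+\frac{4\ell^5K_c}{Np}\sum_Bm_c(B)\,\Phi_cP^i_{B_1\cup B}\quad\text{up to }\xi_c+4nK_c\xi .
\end{equation}
The pairs $uc_j$ with $j>i$ join labels that are known in $Z_c$. We may therefore prove \eqref{eq:edge} without forcing them, and force them afterwards.

Write $Z_c=(Z,g)$. Here $g=(g_w)$ records the edges from $\sigma(u)$ to the set $\sigma(\cT_c\cup R)$, and $Z$ is everything else; it determines that set. Since $u$ is blank, under $P_{B_1}$ and under each $P_{B_1\cup B}$ the $g_w$ are i.i.d.\ $\Ber(p)$ given $(\sigma(c),Z)$. With respect to a common dominating measure, let $f(w,Z)$ be the density of $(\sigma(c),Z)$ under $P_{B_1}$, let $f(Z):=\sum_wf(w,Z)$, and let $\bar f(Z)$ be the density of $Z$ under $\sum_Bm_c(B)P_{B_1\cup B}$.

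Forcing the edge $uc$ multiplies the law by $g_{\sigma(c)}/p$. So, relative to the product $\Ber(p)$ law for $g$, the left side of \eqref{eq:edge} has density
$$
\sum_wf(w,Z)\,g_w/p .
$$
By \eqref{eq:ind} for $c$ and by \eqref{eq:hidden}, replacing $f(w,Z)$ with $\min\{f(w,Z),4K_c\bar f(Z)/N\}$ removes mass at most $\xi_c+3nK_c\xi$. Next, for weights $0\le a_w\le a$,
\begin{equation}\label{eq:chernoff}
\Prob\Big(\sum_w\frac{a_wg_w}p>(1+\ell^{-2})\sum_wa_w+\frac{\ell^5a}p\Big)\le e^{-\ell^3}=\xi .
\end{equation}
This is the exponential Markov inequality with parameter $p/(a\ell^2)$, using $e^x-1\le x+x^2$ on $[0,1]$. Apply it for each $Z$ to the truncated weights. Outside the event in \eqref{eq:chernoff}, the truncated density is at most $(1+\ell^{-2})f(Z)+4\ell^5K_c\bar f(Z)/(Np)$. On that event it is at most $f(Z)/p$, which contributes mass at most $n\xi$. This proves \eqref{eq:edge}.

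Since $(\sigma(u),Z_u)$ is a function of $Z_c$, relation \eqref{eq:edge} also holds with $\Phi_u^+$ in place of $\Phi_c$. Start from \eqref{eq:start} and apply it to every term, for $i=1,\dots,k$ in turn. The coefficients of the resulting combination sum to $K_u$, and the accumulated error is at most $\xi_u$. This proves \eqref{eq:ind}.

At the root, \eqref{eq:ind} with $B_0=\emptyset$ and \eqref{eq:hidden} bound the conditional success probability by
\begin{equation}\label{eq:root}
4K_vL/N+3nK_v\xi+\xi_v .
\end{equation}

\emph{Step 5: the cost does not build up.} The number of children of a given vertex is dominated by a binomial variable with mean at most $\beta dt=O(\ell)$. So whp every vertex has at most $\ell^2$ children. Condition on such a tree, on $R$ and on the times. The $\Lambda_u$ are then independent.

Choose $\theta\in(0,1/4]$ with $D_{2\theta}\le D''$, and put $j_0:=D''(t+1)+1$. Markov's inequality for $\rho_u^{2\theta}$ gives $\pi_u(j)\le\min\{1,e^{2\theta(j_0-j)}\}$. Hence, for a constant $C$,
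$$
\E\Lambda_u^\theta=\sum_{j\ge0}\pi_u(j)^{1-\theta}e^{\theta j}\le Ce^{\theta D''t}=:M .
$$
We claim that $\E K_u^\theta\le2e^2M$ for all $u$. Suppose that this holds for the children of $u$. By subadditivity of $x^\theta$, each factor of the product in \eqref{eq:K} has $\theta$-th moment at most
$$
1+\ell^{-2}+2e^2M\Big(\frac{4\ell^5}{Np}\Big)^\theta\le1+\ell^{-2}+O(\ell^{5\theta}d^{-c_0\theta})\le1+2\ell^{-2}.
$$
There are at most $\ell^2$ factors, and they are independent of each other and of $\Lambda_u$. The claim follows.

By Markov's inequality and a union bound, whp $K_v\le\ell e^{D''t}$ and $\max_uK_u\le n^{O(1)}$. The tree has depth $O(\ell)$, so \eqref{eq:K} then gives $\xi_v\le e^{O(\ell^2)}\xi=o(1)$. Substituting into \eqref{eq:root} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) By Lemma~\ref{lem:growth}, $\E|A_t|=o(n)$. Apply Lemma~\ref{lem:key} in setting (S1), with $N_0=n/2$ and $D''=(1+\epsilon/2)D$. Its hypothesis holds because $e^{D''t}\le d^{1-\epsilon/2}$. Since also $e^{D''t}\le e^{Dt}d^{\epsilon/2}$, the success probability is at most $8\ell d^{-\epsilon/2}+o(1)=o(1)$.

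(b) Let $\eta=\epsilon/6$ and $t=\lfloor(1-\eta)\ell/\lambda\rfloor$. By the Markov property, an observer who is told $A_{t+1}$ can simulate all signals after time $t$. So it suffices to consider setting (S2). By Lemma~\ref{lem:growth}, whp $|A_t|$ and $|R|$ are at least $N_0:=n^{1-2\eta}$. We have $N_0p=dn^{-\epsilon/3}\ge d^{2/3}$. With $D''=D/(1-\eta)$ we get $e^{D''t}\le n^{D/\lambda}\le N_0p\,n^{-2\epsilon/3}$. Lemma~\ref{lem:key} bounds the success probability by $4\ell n^{-2\epsilon/3}+o(1)$.

(c) Here $t=O(\log d)$, so $d^t=n^{o(1)}$. Whp the maximum degree is $\Delta=(1+o(1))d$, and for all but $o(n)$ vertices $v$ the ball of radius $t$ around $v$ induces a tree. Fix such a graph and such a source $v$, and root the ball at $v$. Let $\Prob_\emptyset$ be the law under which all signals are drawn from $Q_0$. For $x$ of depth at most $s\le t$, let $W_x(s)$ be the likelihood ratio, against $\Prob_\emptyset$, of the signals up to time $t$ in the subtree of $x$ when $x$ is affected at time $s$. Then
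\begin{equation}\label{eq:rec}
W_x(s)=e^{\sum_{j=s}^tz_x(j)}\prod_{c}\Big(1+\sum_{s'=s+1}^t\beta(1-\beta)^{s'-s-1}\big(W_c(s')-1\big)\Big),
\end{equation}
where $c$ ranges over the neighbors of $x$ at the next depth. Under $\Prob_\emptyset$ the factors are independent and have mean one.

Let $a=\lfloor(1-\epsilon/2)\log d/D\rfloor$. Choose a constant $\theta\in(0,1]$ with $D_\theta a\le(1-\epsilon/4)\log d$, and set $m=2d^{\theta(1-\epsilon/4)}$. We show by downward induction that $\E_\emptyset W_x(s)^{1+\theta}\le m$ for $s>t-a$. The first factor in \eqref{eq:rec} contributes at most $m/2$. By Minkowski's inequality, each inner sum has absolute $(1+\theta)$-th moment at most $2m(\beta t)^{1+\theta}$. Using $|1+x|^{1+\theta}\le1+(1+\theta)x+2|x|^{1+\theta}$, the product contributes at most
$$
\exp\big(4\Delta m(\beta t)^{1+\theta}\big)=\exp\big(O(t^2d^{-\theta\epsilon/4})\big)\le2 ,
$$
which completes the induction.

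Put $I(s):=\max_x\E_\emptyset[W_x(s)\log W_x(s)]$. By Jensen's inequality, $I(s)\le\theta^{-1}\log m=O(\log d)$ for $s>t-a$. For every $s$, additivity and convexity of the divergence give $I(s)\le D(t+1)+\beta\Delta\sum_{s'>s}I(s')$. Solving this recursion, for some constant $c_1>0$,
$$
I(0)\le O(\log^2d)\,(1+\beta\Delta)^{(t-a+1)_+}\le O(\log^2d)\big(1+\ell^{1-\epsilon+o(1)}d^{-c_1}\big)=o(\ell).
$$
Finally, $\sum_v\Prob_\emptyset(v\in\cL)\le\sqrt n$. So $\Prob_\emptyset(v\in\cL)\le n^{-1/4}$ for all but $n^{3/4}$ vertices. For those whose ball is a tree, the data processing inequality gives $\Prob_v(v\in\cL\mid G)\le4(I(0)+\log2)/\ell=o(1)$.
\end{proof}

Next we give an upper bound that holds in every network. The estimator uses the graph but does not need the transmission probabilities.

\begin{theorem}\label{thm:upper}
Fix $\alpha\in(0,1)$ and $D'\in(0,D)$, and let $\gamma:=(\lambda/D'-1)_+$. There are a constant $C=C(\alpha,D',b,Q_0,Q_1)$ and a sequential estimator with the following property. In every network with $n\ge C$ vertices and maximum degree at most $\Delta\in[1,n]$, and for every source, with probability at least $1-\alpha$ the estimator succeeds and
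$$
|A_T|\le\Delta^{\lambda/D'+\gamma}\,\ell^C,\qquad
|\cL|\le\begin{cases}C&D'>\lambda;\\ \min\{\Delta^\gamma,\ n^{1-D'/\lambda}\}\,\ell^C&D'\le\lambda.\end{cases}
$$
It uses $O((n+|E(G)|)\ell^2)$ arithmetic operations.
\end{theorem}

The estimator is built from one-sided sequential tests. For $h\ge0$, say that $w$ \emph{passes} $([s,t],h)$ if
$$
\sum_{j=s}^{s+r-1}z_w(j)\ge D'r-h\qquad\text{for all }1\le r\le t-s+1 .
$$
Since $\E_{Q_1}e^{-z}=1$ and $D'<D$, there is $\theta_0>0$ with $\E_{Q_1}e^{-\theta_0(z-D')}\le1$. Given the cascade, the tests at different vertices are independent, and
\begin{align}
\Prob(w\text{ fails})&\le e^{-\theta_0h}\qquad\text{if }\tau_w\le s,\label{eq:miss}\\
\Prob(w\text{ passes})&\le\exp\big(h-D'\min\{t-s+1,(\tau_w-s)_+\}\big).\label{eq:fake}
\end{align}
The first bound is the maximal inequality for nonnegative supermartingales, and it allows $t=\infty$. The second is Markov's inequality applied to the signals before $\tau_w$.

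Given a window length $a$ and a slack $h$, call $w$ \emph{flagged at time} $t\ge a-1$ if it passes $([t-a+1,t],h)$. A vertex outside $A_t$ is flagged with probability at most $q:=e^{h-D'a}$. Let $k:=\lceil3\ell\rceil$, and let $\cC_t$ be the union of the connected components of flagged vertices that have at least $k$ vertices. There are at most $n(e\Delta)^k$ connected sets of size $k$. Hence, if $\Delta q\le e^{-2}$, then with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:anchor}
\text{each vertex of }\cC_t\setminus A_t\text{ is reached from a flagged vertex of }A_t\text{ through flagged vertices outside }A_t .
\end{equation}
Finally, for a constant $h_0$, let $\cO_t$ be the set of vertices that pass $([0,t],h_0)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With a large constant $C_1$, set
$$
h=\frac{4\log\ell}{\theta_0},\qquad h_0=\frac{\log(3/\alpha)}{\theta_0},\qquad a=\Big\lceil\frac{\log\Delta+C_1\log\ell}{D'}\Big\rceil,\qquad t_{\max}=a+\Big\lceil\frac{2\ell}{D'}\Big\rceil,
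$$
$$
\Gamma=\ell^6e^{h+(\lambda-D')_+a},\qquad H=2e^\lambda\ell^2k\,\Gamma .
$$
Then $t_{\max}=O(\ell)$, $\Delta q\le e^h\ell^{-C_1}$ and $H=\Delta^\gamma\ell^{O(1)}$. The estimator raises an \emph{alarm} at the first time $T\in[a-1,t_{\max})$ with $|\cC_T|>H$, and outputs
$$
\cL=\cO_T\cap\bigcup_{a-1\le t<T}\cC_t .
$$
If there is no alarm, it stops at $T=t_{\max}$ and outputs $\cL=\cO_T$. The operation count is immediate.

We first record three facts that hold whp, simultaneously for all $t\in[a-1,t_{\max}]$, where $s:=t-a+1$. By the maximal inequality and a union bound,
\begin{equation}\label{eq:E1}
|A_{r'}|\le\ell^2e^{\lambda(r'-r)}|A_r|\qquad\text{for all }r\le r'\le t_{\max}.
\end{equation}
Given a cascade satisfying \eqref{eq:E1}, the expected number of flagged vertices in $A_t$ is at most $\sum_{r<a}|A_{s+r}|e^{h-D'r}\le\ell^{-2}\Gamma|A_s|$, by \eqref{eq:fake}. Each of them starts on average at most $\sum_{r\ge1}(\Delta q)^r\le2\Delta q$ paths as in \eqref{eq:anchor}. Markov's inequality gives
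\begin{equation}\label{eq:E2}
|\cC_t\setminus A_t|\le2\Delta q\,\Gamma|A_s|,\qquad|\cC_t|\le2\Gamma|A_s| .
\end{equation}
If $|A_s|\ge k$, then each vertex of $A_s$ lies in a connected $k$-subset of $A_s$. By \eqref{eq:miss}, that subset is fully flagged except with probability $k\ell^{-4}$. Hence
\begin{equation}\label{eq:E3}
|A_s|\ge k\quad\Longrightarrow\quad v\in\cC_t\ \text{ and }\ |\cC_t|\ge|A_s|/2 .
\end{equation}

\emph{Success.} With probability at least $1-\alpha/3$, the source $v$ lies in every $\cO_t$. Let $s_0\ge1$ be the first time with $|A_{s_0}|\ge k$, possibly infinite. By \eqref{eq:E1} and \eqref{eq:E2}, there is no alarm at any time $t\le s_0+a-1$. If an alarm comes later, then $v\in\cC_{s_0+a-1}$ by \eqref{eq:E3}. So $v\in\cL$, with or without an alarm.

\emph{Infections.} We have $T\ge a$, and there is no alarm at time $T-1$. Thus $|A_{T-a}|\le2H$ by \eqref{eq:E3}. Then \eqref{eq:E1} gives $|A_T|\le2H\ell^2e^{\lambda a}=\Delta^{\lambda/D'+\gamma}\ell^{O(1)}$.

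\emph{List size.} By \eqref{eq:fake}, whp $\cO_{t_{\max}}\subset A_{t_{\max}-a}$. So without an alarm, $\cL\subset A_T$ and $|\cL|\le2H$. With an alarm, $|\cL|\le t_{\max}H$. In both cases $|\cL|\le\Delta^\gamma\ell^{O(1)}$.

Let $X$ count the source and the vertices $w$ with $1\le\tau_w\le t_{\max}$ that pass $([0,\tau_w-1],h_0)$. Then $|\cO_t\cap A_t|\le X$ for all $t\le t_{\max}$, and
$$
\E X\le e^{h_0}\sum_{r\le t_{\max}}\min\{n,e^{\lambda r}\}\,e^{-D'r}.
$$
Suppose that $D'>\lambda$. Then $\E X=O(1)$. Moreover, $\Gamma$ and $H$ are polylogarithmic and do not depend on $C_1$. For large $C_1$, \eqref{eq:E2} gives $|\cC_t\setminus A_t|\le4\Delta q\,\Gamma H<1$ for all $t<T$. So $\cL\subset\cO_T\cap A_T$, and $|\cL|\le3\E X/\alpha$ except with probability $\alpha/3+o(1)$.

Suppose that $D'\le\lambda$. It remains to treat the case $\Delta^\gamma>n^{1-D'/\lambda}$, in which $\Delta>n^{D'/\lambda}$. Here $\cL\subset\cO_a$ and $\E|\cO_a|\le\E X+e^{h_0}n/\Delta=O(\ell n^{1-D'/\lambda})$. Markov's inequality finishes the proof.
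\end{proof}

\section{Applications to worst-case networks and random graphs}

We first show that Theorem~\ref{thm:upper} identifies the right threshold. Let $L^*(n,\Delta,\alpha)$ be the least $L$ such that every network with $n$ vertices and maximum degree at most $\Delta$ admits a list of size at most $L$ that succeeds with probability at least $1-\alpha$ for every source. The list may use the transmission probabilities and the data from all times.

\begin{corollary}\label{cor:worst}
We have $\sup_{n,\Delta}L^*(n,\Delta,\alpha)<\infty$ for every $\alpha\in(0,1)$ if and only if $D>\lambda$. Furthermore, fix $\alpha\in(0,1)$ and $\delta\in(0,1]$, and let $\Delta=n^\delta$.
\begin{itemize}
\item[(i)] If $D<\lambda$, then $L^*(n,\Delta,\alpha)=\min\{\Delta^{\lambda/D},n\}^{1-D/\lambda+o(1)}$.
\item[(ii)] If $D>\lambda$ and $\epsilon>0$, then in every network a bounded list succeeds with $|A_T|\le\Delta^{\lambda/D+\epsilon}$, with probability at least $1-\alpha$ for large $n$. There are networks in which, for a uniform source, every estimator with a bounded list has probability $o(1)$ of succeeding with $|A_T|\le\Delta^{\lambda/D-\epsilon}$.
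\end{itemize}
\end{corollary}

\begin{proof}
All upper bounds follow from Theorem~\ref{thm:upper} with $D'$ close to $D$, discarding the list if it is too long. For the lower bounds in (i) and (ii) we use the Erd\H{o}s--R\'enyi model with $d=\Delta/2$ and $\beta=b/(d+d^{2/3})$. Whp this is a network with maximum degree at most $\Delta$. Theorem~\ref{thm:lower} applies to the list that is optimal for each realization of $G$, so its conclusions hold for most fixed realizations.

For (i), take $\eta>0$ with $\lambda/D-\eta>1$. Build the random graph on $m=\lfloor\min\{n,d^{\lambda/D-\eta}\}\rfloor$ vertices, and leave the others isolated. Theorem~\ref{thm:lower}(b), with $m$ in place of $n$, gives $L^*\ge m^{1-D/\lambda-o(1)}$. Now let $\eta\to0$.

For (ii), let $t=\lfloor(1-\eta)\log d/D\rfloor$ with $\eta$ small. Theorem~\ref{thm:lower}(a), with $\eta/2$ in place of $\epsilon$, shows that success with $T\le t$ has probability $o(1)$. By Lemma~\ref{lem:growth}, whp $|A_t|>\Delta^{\lambda/D-\epsilon}$.

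It remains to rule out bounded lists when $D=\lambda$. Take the complete graph with $\beta=b/n$ and a uniform source $v$. Fix $L$ and $r$, and let $R=A_r\setminus A_{r-1}$. Reveal the set $R\cup\{v\}$ and the times $\tau_w$ of all other vertices. By symmetry, the posterior law of the source on this set is proportional to $e^{S_w}$, where $S_w=\sum_{j<r}z_w(j)$. So the best list of size $L$ fails whenever $L$ vertices of $R$ have $S_w>S_v$.

The variance of $z$ under $Q_1$ is finite and positive. By the central limit theorem, for small $\eta>0$ and large $r$ we have $S_v<Dr-2\eta\sqrt r$ with probability at least $0.4$. By the same theorem and a change of measure, each $w\in R$ independently has $S_w\in[Dr-2\eta\sqrt r,\,Dr-\eta\sqrt r]$ with probability $\Omega(e^{-Dr+\eta\sqrt r})$. As $n\to\infty$, the sequence $(|A_s|)_{s\le r}$ converges in law to a Galton--Watson process with offspring law $1+\mathrm{Poisson}(b)$. That process, divided by $e^{\lambda s}$, has an almost surely positive limit. So $|R|\ge e^{\lambda r}/r$ with probability tending to one as $n\to\infty$ and then $r\to\infty$. Since $D=\lambda$, the number of vertices of $R$ with $S_w$ in the interval diverges. Hence every list of size $L$ fails with probability at least $1/3$ for large $n$.
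\end{proof}

In a random graph the vertices that imitate the source are scattered, and the graph can expose them even when $D\le\lambda$. This matches all three parts of Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:er}
Consider the Erd\H{o}s--R\'enyi model, and fix $\alpha,\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] Suppose that $d\le n^{\min\{1,D/\lambda\}-\epsilon}$. For every $\epsilon'>0$, a list of bounded size computed by time $(1+\epsilon')t^*$ succeeds with probability at least $1-\alpha$. If $L\to\infty$ and $L=d^{o(1)}$, then
$$
T^*(L,\alpha)=(1-\alpha+o(1))\Big(\frac{\log d}{D}+\frac{\log\log n}{\lambda}\Big).
$$
\item[(ii)] If $d\ge n^{D/\lambda+\epsilon}$ and $L\le n^{1-D/\lambda-\epsilon}$, then $T^*(L,\alpha)=\infty$ for large $n$.
\item[(iii)] Let $d=n^\delta$ with $\delta\in(0,1)$. Let $x\in(0,\infty]$ and $\bar x=\min\{x,1/\lambda\}$. The smallest list that uses data up to time $x\ell$ and succeeds with probability at least $1-\alpha$ has size
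$$
\begin{cases}n^{1-D\bar x+o(1)}&D\bar x<\delta;\\ O(1)&D\bar x>\delta.\end{cases}
$$
\end{itemize}
\end{corollary}

By Lemma~\ref{lem:growth} and \eqref{eq:tstar}, part (i) says that finding the source costs $(d^{\lambda/D}\log n)^{1+o(1)}$ infections. In part (iii) with $\delta<D/\lambda$, the list size jumps from $n^{1-\delta+o(1)}$ to a constant at time $\log d/D$.

\begin{proof}
We first construct the bounded list in (i). Take a small $\eta\in(0,\epsilon/6]$. Choose $D'\in[D/(1+\eta),D)$ so close to $D$ that $d\le n^{D'/\lambda-\epsilon/2}$. Set
$$
s=\Big\lceil\frac{(1+\eta)\log\ell}{\lambda}\Big\rceil,\qquad a=\Big\lceil\frac{(1+3\eta)\log d}{D'}\Big\rceil,\qquad h=\eta\log d,\qquad t=s+a-1 .
$$
Then $t\le(1+O(\eta))t^*$ and $q\le d^{-1-2\eta}$. Since $t=O(\log d)$, whp $|A_t|\le d^{C_2}$ for a constant $C_2$. Fix an integer $i$ with $i\eta>C_2$ and $iD'>\lambda+1$. For constants $s_1$ and $h_0$, let $\cO$ be the set of vertices that pass $([s_1,t],h_0)$. The list is
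$$
\cL=\{w\in\cC_t:\ w\text{ has at least }2i+1\text{ neighbors in }\cO\}.
$$

By Lemma~\ref{lem:growth}, whp $|A_s|\ge2k$. Each vertex of $A_s$ is joined to the source by a path of at most $s+1$ vertices of $A_s$. That path is fully flagged except with probability $(s+1)d^{-\theta_0\eta}=o(1)$. So whp at least half of these paths are fully flagged, and $v\in\cC_t$. The number of neighbors of $v$ in $A_{s_1}$ dominates a binomial variable whose mean tends to $bs_1$. By \eqref{eq:miss}, we can therefore choose $s_1$ and $h_0$ so that $v\in\cL$ with probability at least $1-\alpha/2$.

We now show that $|\cL|$ is tight. By \eqref{eq:fake} and Lemma~\ref{lem:growth},
$$
p\,\E|\cO|=O\Big(de^{-D't}+p\sum_{r\le t}\min\{n,(1+\beta d)^r\}e^{-D'r}\Big)=O\big(d^{-3\eta}+n^{-\epsilon/3}\big).
$$
So whp $p|\cO|\le d^{-\eta}$. Likewise whp $p|F|\le d^{-\eta}$, where $F$ is the set of flagged vertices outside $A_t$. Also \eqref{eq:anchor} holds whp, since the maximum degree is whp at most $2d$. Let $\cT$ be the tree of parents on $A_t$. A vertex of $\cL$ has either at least $i+1$ non-tree neighbors in $\cO$, or at least $i$ children in $\cO$.

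For the first kind, condition on $\cT$, its times and the signals up to time $t$. By \eqref{eq:tilt} with $\varphi\equiv1$, which holds for every $d$, the non-tree pairs are independent edges with probabilities at most $p$. By \eqref{eq:anchor}, a vertex of this kind ends a possibly trivial path from $A_t$ through $F$, and it has $i$ non-tree edges to $\cO$ off that path. The expected number of such configurations is at most
$$
|A_t|\sum_{r\ge0}(p|F|)^r\,(p|\cO|)^i\le2d^{C_2-i\eta}=o(1).
$$

For the second kind, condition on $A_0,\dots,A_r$ and take $w$ with $\tau_w=r$. The pairs from $w$ to $V\setminus A_r$ and their coins have not yet been used. A child $y$ with $\tau_y=r'$ requires an edge $wy$ with $\omega_{wy}(r')=1$. Given the cascade, it lies in $\cO$ with probability $O(e^{-D'r'})$. So the expected number of $i$-sets of children of $w$ in $\cO$ is
$$
O\Big(\Big(np\beta\sum_{r'>r}e^{-D'r'}\Big)^i\Big)=O(e^{-iD'r}).
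$$
Summing over $w$ gives $\sum_r(1+\beta d)^r\,O(e^{-iD'r})=O(1)$. Thus $|\cL|$ is tight, and truncating the list proves the first claim of (i).

For the upper bound on $T^*$, use this list with a small error $\alpha'$ in place of $\alpha$, but with probability $\alpha-\alpha'$ give up at time $0$. Then let $\alpha',\epsilon'\to0$. For the lower bound, Theorem~\ref{thm:lower} shows that success with $T\le(1-\epsilon')t^*$ has probability $o(1)$. Here we use part (c) if $d\le\exp(\ell^{1/3})$. Otherwise $t^*\sim\log d/D$, and we use part (a) with $\epsilon'/2$ in place of $\epsilon$. So any admissible estimator has $T>(1-\epsilon')t^*$ with probability at least $1-\alpha-o(1)$. This proves (i).

Part (ii) is Theorem~\ref{thm:lower}(b). In (iii), the case $D\bar x>\delta$ follows from (i). If $D\bar x<\delta$, the lower bound is Theorem~\ref{thm:lower}(a) when $x<1/\lambda$, and Theorem~\ref{thm:lower}(b) otherwise. For the upper bound, output $\cO_t$ with $t=\lfloor\bar x\ell\rfloor$ and $h_0$ large. Since $\lambda\bar x\le1$ and $D'\bar x<1$,
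$$
\E|\cO_t|\le e^{h_0}\Big(ne^{-D't}+\sum_{r\le t}(1+\beta d)^re^{-D'r}\Big)\le n^{1-D'\bar x+o(1)} .
$$
Apply Markov's inequality and let $D'\uparrow D$.
\end{proof}

\section{Conclusion}

We have shown that, once degrees are allowed to grow, the noise level decides whether the source of a cascade can be found at all. More than one bit of evidence per vertex per doubling is necessary and sufficient for bounded confidence sets in all networks. In Erd\H{o}s--R\'enyi graphs, the source is found after about $d^{\lambda/D}\log n$ infections if the network is polynomially larger than that, and never if it is polynomially smaller.

Some questions remain. When $D<\lambda$, Theorem~\ref{thm:upper} attains the optimal list exponent, but we have not shown that its infection exponent $2\lambda/D-1$ is optimal. We have also not described the critical windows around $d=n^{D/\lambda}$ and $t=t^*$. Finally, it would be interesting to know how community structure, or recovery of affected vertices, moves the threshold.

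\end{document}
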